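# A Short Analysis of the Restricted 2 and 3-Flip Neighborhoods for the MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yagiura and Ibaraki restricted the 2 and 3-flip neighborhoods for the weighted MAX SAT without changing the local optima. Assuming a table with constant access time and linear space, and a uniformly random current solution, they bounded the expected time and working memory of one round of local search by $O(n+m)$ for two flips and $O(m+t^2n)$ for three. Here there are $n$ variables and $m$ clauses, and each variable occurs at most $t$ times. We give a short proof of these bounds and of their worst-case counterparts. All costs are first bounded deterministically, so that the only probability needed is a binomial tail for a single clause. Under the same assumptions, the proof sharpens the expected 3-flip bounds to $O(n+tm)$ time and $O(n+m)$ memory.

**Keywords:** MAX SAT, local search, neighborhood, average-case analysis.

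## 1 Introduction

An instance of MAX SAT consists of 0-1 variables $x_j$, $j\in N=\{1,\dots,n\}$, and clauses $C_i$ with weights $w_i\ge 0$, $i\in M=\{1,\dots,m\}$. A clause is a set of literals on distinct variables. Empty clauses play no role and are discarded. The goal is to find $v\in\{0,1\}^n$ maximizing $f(v)$, the total weight of the clauses that contain a true literal.

The *$r$-flip neighborhood* $NB_r(v)$ consists of the solutions that differ from $v$ in at most $r$ variables. In one *round*, local search (LS) either moves to a better neighbor and updates its data, or finds that no better neighbor exists. Let $t$ be the largest number of clauses containing a given variable, and $l$ the largest length of a clause.

For $r=2,3$, Yagiura and Ibaraki [6] defined a subset $NB'_r(v)$ of $NB_r(v)$ that contains a better solution whenever $NB_r(v)$ does; experiments are reported in [7]. Their main results, Theorems 3.1 and 3.2 of [6], are the first two rows below. We prove the first and third rows. The third implies the second, because $1\le t$ and $m\le tn$.

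| | Worst-case time | Worst-case memory | Expected time | Expected memory |
|---|---|---|---|---|
| $NB'_2$, [6] and here | $O(n+ml+tl^2)$ | $O(n+ml^2)$ | $O(n+m)$ | $O(n+m)$ |
| $NB'_3$, [6] | $O(ml^3+t^2l^2n)$ | $O(ml^3+t^2l^2n)$ | $O(m+t^2n)$ | $O(m+t^2n)$ |
| $NB'_3$, here | $O(ml^3+t^2ln)$ | $O(n+ml^3)$ | $O(n+tm)$ | $O(n+m)$ |

All entries refer to one round and assume a table with constant access time and linear space (Assumption 3.1). Expectations are for an arbitrary fixed instance and a uniformly random current solution.

Among later work, Szeider [4] showed that searching $NB_r$ is fixed-parameter tractable in $r$ when both $t$ and $l$ are bounded. Chicano, Whitley and Sutton [2] restricted the search to flip sets that are connected in the co-occurrence graph of the variables; there are $O(n(3tl)^r)$ such sets [3]. These are worst-case results that depend on $l$. We know of no earlier proof of the expected bounds other than that in [6].

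We take from [6] the neighborhoods, the table of coefficients with its update rule, and two observations. One is that only clauses with exactly one true literal contribute positively to a pair of variables. The other is that a factor $2^{-|C_i|}$ absorbs any polynomial in $|C_i|$. Multilinear expansions [1] and counters of true literals [5] are standard tools.

The simplification has three sources.

1. Neighborhood size, memory and update time are all charged to one set of clauses, those with at most six true literals. A single expectation then serves for all three.
2. The candidate triples are counted by the Cauchy–Schwarz inequality before any expectation is taken. This removes the analysis of correlations between clauses, which is the longest argument in [6].
3. These triples are generated when they are needed, so there is no dynamic list of them to maintain or analyze.

No result of the cited papers is used in the proofs.

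## 2 Preliminaries

Let $VI_i\subseteq N$ index the variables of $C_i$, let $k_i=|VI_i|$, and let $CI_j=\{i\in M\mid j\in VI_i\}$. Counting occurrences gives

$$t\le m\le\sum_{i\in M}k_i=\sum_{j\in N}|CI_j|\le tn. \tag{1}$$

Let $P_i(v)\subseteq VI_i$ index the literals of $C_i$ that are true at $v$. We write $v\updownarrow S$ for $v$ with the variables in $S\subseteq N$ flipped. The *flip gain* is $\Delta f(v,S)=f(v\updownarrow S)-f(v)$, and $S$ is *improving* if its gain is positive. Following [6], put

$$g_i(v,S)=\begin{cases}(-1)^{|S|-|P_i(v)|+1}w_i,&\text{if }P_i(v)\subseteq S\subseteq VI_i,\\ 0,&\text{otherwise,}\end{cases}\qquad g(v,S)=\sum_{i\in M}g_i(v,S). \tag{2}$$

Call $S$ *positive* if $g(v,S)>0$. The empty set is never positive. Let $G(v)$ be the graph on $N$ whose edges are the positive pairs. A *2-path* is an unordered pair of distinct edges with a common vertex. The restricted neighborhoods of [6] are

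$$\begin{aligned}
NB'_2(v)&=\{v\updownarrow S\mid S\text{ is positive and }|S|\le2\},\\
NB'_3(v)&=\{v\updownarrow S\mid S\text{ is positive and }|S|\le3\}\\
&\quad\cup\{v\updownarrow S\mid S\text{ is the vertex set of a 2-path of }G(v)\}.
\end{aligned}$$

Costs are counted as in [6]. Arithmetic on weights takes constant time. The read-only instance, given by the clauses and the lists $CI_j$ with the signs of the occurrences, is not counted as memory. The initialization before the first round is not part of a round. Throughout, $r\in\{2,3\}$.

## 3 LS with the Restricted Neighborhoods

We first check that the restriction keeps the local optima. We then bound the cost of making a move, and finally the cost of finding one.

### 3.1 Expansion of the Flip Gain

**Lemma 3.1** *For every $v$ and $S$,*

$$\Delta f(v,S)=\sum_{\emptyset\ne T\subseteq S}g(v,T). \tag{3}$$

**Proof:** Let $y$ be the indicator vector of $S$. Clause $C_i$ is false at $v\updownarrow S$ exactly when $S\cap VI_i=P_i(v)$. Its contribution to $f(v\updownarrow S)$ is therefore

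$$w_i-w_i\prod_{j\in P_i(v)}y_j\prod_{j\in VI_i\setminus P_i(v)}(1-y_j)=w_i+\sum_{T\subseteq S}g_i(v,T),$$

by multiplying out. Sum over $i$ and subtract the same identity for $S=\emptyset$. □

**Lemma 3.2** *If $NB_r(v)$ contains a solution better than $v$, then so does $NB'_r(v)$.*

**Proof:** Take an inclusion-minimal improving set $S$ with $|S|\le r$. We are done if $S$ is positive, so suppose it is not. For each $j\in S$, minimality and (3) give

$$\sum_{T:\ j\in T\subseteq S}g(v,T)=\Delta f(v,S)-\Delta f(v,S\setminus\{j\})>0.$$

Hence $S$ is covered by its positive proper subsets. None of these is a singleton, since a positive singleton is improving. Thus $|S|=r=3$ and $S$ contains two positive pairs, which form a 2-path. □

### 3.2 Active Clauses

Let $v$ be the solution at the start of the round. Call $C_i$ *active* if $|P_i(v)|\le6$. A flip changes $|P_i|$ by at most one, so

$$u\in NB_3(v)\ \text{ and }\ |P_i(u)|\le3\quad\Longrightarrow\quad C_i\text{ is active}. \tag{4}$$

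All costs will be expressed through

$$A_p=\sum_{i:\ C_i\text{ active}}k_i^{\,p},\qquad p=1,2,3.$$

**Lemma 3.3** *For every $v$, we have $A_p\le ml^p$ and $A_2\le tln$. For uniformly random $v$, we have $E(A_p)=O(m)$.*

**Proof:** The first two bounds follow from $k_i\le l$ and (1). For random $v$, the set $P_i(v)$ is uniform among the $2^{k_i}$ subsets of $VI_i$, of which at most $(k_i+1)^6$ have size at most six. Hence

$$E(A_p)\le\sum_{i\in M}\frac{k_i^3(k_i+1)^6}{2^{k_i}}=O(m),$$

since the summand is bounded by an absolute constant. □

This is the only probabilistic step in the proof.

### 3.3 Size and Update of the Memory

LS keeps the counters $c_i=|P_i(v)|$ and a table of the nonzero values $g(v,T)$ with $1\le|T|\le r$. For the table we make the same assumption as [6].

**Assumption 3.1** *An entry can be looked up, inserted, changed or deleted in $O(1)$ time, and the table occupies space linear in the number of nonzero entries.*

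By (3), the gain of any set of at most $r$ variables is then available in $O(1)$ time. We thread a doubly linked list through the positive entries, at a cost of $O(1)$ per change of an entry.

The following algorithm moves from $v$ to $v\updownarrow S$, where $|S|\le r$. Here $u$ is the solution being modified, initially $v$. To *add* (resp., *subtract*) clause $i$ means to add $g_i(u,T)$ to (resp., subtract it from) the entry of every $T$ with $P_i(u)\subseteq T\subseteq VI_i$ and $1\le|T|\le r$.

> **Algorithm MOVE**
>
> For each $j\in S$ in turn:
>
> 1. Subtract every clause $i\in CI_j$ with $c_i\le r$.
> 2. Flip $u_j$, and correct $c_i$ by $\pm1$ for every $i\in CI_j$.
> 3. Add every clause $i\in CI_j$ with $c_i\le r$.

This is correct because flipping $u_j$ affects only the clauses in $CI_j$, and a clause with $c_i>r$ contributes nothing to the table.

**Lemma 3.4** *For every $v$ and every $S$ with $|S|\le r$, the table has at most $A_r$ entries before, during and after MOVE. Under Assumption 3.1, the memory is $O(n+m+A_r)$, and MOVE takes $O(t+\min\{A_r,tl^r\})$ time.*

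**Proof:** By (4), every clause that contributes to the initial table, or is added or subtracted, is active. The set $VI_i$ has at most $k_i^r$ nonempty subsets of size at most $r$. This bounds the number of entries by $A_r$. The solution, the counters and scratch space take $O(n+m)$ further cells.

Testing and correcting counters takes $O(t)$ time. Adding or subtracting clause $i$ takes $O(k_i^r)$ time, including reading the clause to find $P_i(u)$. This is done for at most $rt$ clauses, all active, and at most $2r$ times for each. □

### 3.4 Search of the Restricted 2-Flip Neighborhood

Let $K=\{i\in M\mid |P_i(v)|=1\}$; these clauses are active. For $i\in K$, let $H_i$ be the star on $VI_i$ centered at the element of $P_i(v)$. By the sign in (2), a pair $T$ can have $g_i(v,T)>0$ only if $i\in K$ and $T$ is an edge of $H_i$. Therefore

$$\text{every edge of }G(v)\text{ lies in some }H_i,\ i\in K. \tag{5}$$

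Counting singletons and edges gives

$$|NB'_2(v)|\le n+\sum_{i\in K}(k_i-1)\le n+A_1. \tag{6}$$

A round evaluates the gains of the sets in the list of positive entries. If some of them are improving, it applies MOVE to one, for instance the first or the best. Otherwise $v$ is locally optimal in $NB_2(v)$, by Lemma 3.2.

**Theorem 3.1** *Under Assumption 3.1, a round of LS with $NB'_2$ takes $O(n+ml+tl^2)$ time and $O(n+ml^2)$ memory in the worst case. If the current solution $v$ is uniformly random, then the time, the memory and $|NB'_2(v)|$ all have expectation $O(n+m)$.*

**Proof:** By (6) and Lemma 3.4, the time is $O(n+A_1+t+\min\{A_2,tl^2\})$ and the memory is $O(n+m+A_2)$. Apply Lemma 3.3 and $t\le m$. □

### 3.5 Search of the Restricted 3-Flip Neighborhood

**Lemma 3.5** *For every $v$, the graph $G(v)$ has at most $tA_2$ 2-paths.*

**Proof:** Let $q_j$ be the degree of $j$ in $G(v)$, and let $d_{ij}$ be its degree in $H_i$ (zero if $j\notin VI_i$). By (5), $q_j\le\sum_{i\in K}d_{ij}$. This sum has at most $t$ nonzero terms, so the Cauchy–Schwarz inequality gives $q_j^2\le t\sum_{i\in K}d_{ij}^2$. The squared degrees of the star $H_i$ sum to $(k_i-1)^2+(k_i-1)=k_i(k_i-1)$. Hence the number of 2-paths is

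$$\sum_{j\in N}\binom{q_j}{2}\le\frac t2\sum_{i\in K}k_i(k_i-1)\le tA_2.\quad\square \tag{7}$$

A round proceeds as for $r=2$, with one more step before the move. It builds the adjacency lists of $G(v)$ from the list of positive entries. Then, for every vertex $j$ and every two distinct neighbors $h,h'$ of $j$, it evaluates the gain of $\{h,j,h'\}$. Only the candidate chosen so far is stored, and meeting a triple more than once does no harm. The round examines exactly $NB'_3(v)$, so Lemma 3.2 applies.

**Theorem 3.2** *Under Assumption 3.1, a round of LS with $NB'_3$ takes $O(ml^3+t^2ln)$ time and $O(n+ml^3)$ memory in the worst case. If the current solution $v$ is uniformly random, then the expected time is $O(n+tm)$, the expected memory is $O(n+m)$, and $E(|NB'_3(v)|)=O(tm)$. In particular, time and memory are $O(ml^3+t^2l^2n)$ in the worst case and $O(m+t^2n)$ in expectation.*

**Proof:** By Lemma 3.4, the list of positive entries has length at most $A_3$. The adjacency lists therefore take $O(n+A_3)$ time and space, and Lemma 3.5 gives $|NB'_3(v)|\le A_3+tA_2$. Including MOVE, the round takes $O(n+t+A_3+tA_2)$ time and $O(n+m+A_3)$ memory. Apply Lemma 3.3. The last sentence of the theorem follows from (1). □

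### 3.6 Discussion of the Original Proof

In [6], the expected update time, memory size and number of 2-paths are computed separately (Lemmas 3.2, 3.3 and 3.9 there). The last computation expands a second moment over pairs of clauses and distinguishes cases by the signs of a shared variable. Here the pointwise inequality (7) replaces that analysis, and Lemma 3.3 replaces the separate expectations.

The expected update time in [6] is computed with the flipped indices held fixed, whereas LS chooses them after inspecting $v$. Lemma 3.4 holds for all $S$ at once, so this dependence needs no further argument. That is the purpose of the threshold six.

We have not optimized the constant in Lemma 3.3, and it is much larger than the constants given in [6] for the table size and the update. The explicit bounds of [6] on the number of candidates, however, follow at once. Since $\Pr(i\in K)=k_i2^{-k_i}$ and $k(k-1)2^{-k}\le3/4$ for all integers $k\ge1$, inequalities (6), (7) and (1) give

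$$E(|NB'_2(v)|)\le n+\frac34m,\qquad E(\text{number of 2-paths})\le\frac38\,t\sum_{i\in M}k_i\le\frac38\,t^2n.$$

## 4 Conclusion

The two main theorems of [6] follow from an expansion of each clause, a covering of the positive pairs by stars, and one binomial tail estimate. For the restricted 3-flip neighborhood, the same argument gives expected time $O(n+tm)$ and expected memory $O(n+m)$ per round. As in [6], the time and memory bounds rely on Assumption 3.1. The expectations concern a uniformly random solution, and the solutions reached later in a run of LS need not have that distribution.
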